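\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ham}{\mathrm{Ham}}

\title{Algorithmic Isoperimetry and a Law of Robustness for\\ Efficient Adversaries via Gradient-Aligned Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration of measure shows that adversarial examples exist for all but an exponentially small fraction of inputs. This tail is what forces robust models to be large. Known polynomial-time attacks are only guaranteed to fail with inverse-polynomial probability, which leaves open whether small models can resist every \emph{efficient} adversary. We close this gap with \emph{Gradient-Aligned Steering}, an attack that spends its budget according to the sensitivity it meets along its own trajectory. Given membership queries to a set of Gaussian measure $p>\eta$ in $\R^d$, it runs in time $\poly(d,r,1/\eta)$, moves a Gaussian point by at most $r$, and lands in the set with probability at least $\Phi(\Phi^{-1}(p-\eta)+r)$. Up to $\eta$, this is the sharp isoperimetric bound. For product measures, we reduce the cost of failure probability $\delta$ from $\poly(1/\delta)$ to $\poly(\log(1/\delta))$. It follows that fitting $n$ noisy Gaussian samples robustly takes $\Omega(nd)$ bits even against one polynomial-time black-box attack. We also obtain linear lower bounds for distance-preserving hashing and white-box streaming against efficient adversaries.
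\end{abstract}

\section{Introduction}

A deployed model faces adversaries that must search for their perturbations. Mumcu and Yilmaz \cite{MY} build on this fact. They replace a global bound on the Jacobian of a policy by a bound in the ascent direction, imposed only along the trajectory of projected gradient ascent, and they show that the admissible class grows. Their view suggests a broader question: \emph{is robustness cheaper if it is required only against perturbations that an efficient algorithm can find?}

A basic cost of robustness is model size. By the law of robustness of Bubeck and Sellke \cite{BS}, fitting $n$ noisy samples in dimension $d$ with a globally Lipschitz model takes about $nd$ parameters, although about $n$ suffice to fit them. The proof supplies no attack. A much smaller model might therefore have adversarial examples that nobody can compute. For specially designed distributions, cryptography does separate efficient from unbounded adversaries \cite{GJMM,GJMMW}.

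Mahloujifar and Mahmoody \cite{MM} asked whether computational hardness can defeat the attacks implied by concentration of measure. For typical inputs it cannot, both in product spaces \cite{EMM} and in Gaussian space \cite{BEMN}. Training points are not typical, because the model was chosen after seeing them. To reach them, an attack must fail on only an exponentially small set. To our knowledge, no polynomial-time attack with this guarantee was known.

We construct one that, like the regularizer of \cite{MY}, uses sensitivity along a trajectory. At each step the attack pushes in a single ascent direction, and it charges its budget by the sensitivity in that direction at the current iterate. Global derivative bounds affect the step size but never the radius.

Our contributions are the following.
\begin{itemize}
\item \textbf{Sharp Algorithmic Isoperimetry:} A polynomial-time algorithm attains the Gaussian isoperimetric inequality at every radius, up to an arbitrarily small loss in the measure of the set (Theorem~\ref{thm:gauss}).
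\item \textbf{Exponential Tails in Product Spaces:} The classical Hamming blow-up radius is attained in time polylogarithmic in $1/\delta$. This improves the dependence in \cite{EMM} exponentially (Theorem~\ref{thm:product}).
\item \textbf{A Law of Robustness for Efficient Adversaries:} On noisy Gaussian mixtures, resisting one fixed black-box attack already costs $\Omega(nd)$ bits (Theorem~\ref{thm:law}).
\item \textbf{Limits of Cryptographic Compression:} Gap-Hamming hashing and white-box counting of distinct elements need linear space against polynomial-time adversaries (Corollaries~\ref{cor:hash} and~\ref{cor:stream}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation}
Logarithms are natural unless a base is shown. We write $|\cdot|$ for the Euclidean norm and $\Ham$ for Hamming distance. The standard Gaussian measure on $\R^d$ is $\gamma$, and $G$ denotes a fresh sample from it. The one-dimensional Gaussian density and distribution function are $\varphi$ and $\Phi$. We use these standard facts.
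\begin{enumerate}
\item[(G1)] $\varphi(\Phi^{-1}(p))\ge\frac12\min(p,1-p)$ and $(\Phi^{-1})'(p)\ge2$.
\item[(G2)] The hazard rate $H(y)=\varphi(y)/\Phi(-y)$ is increasing, and $H(y)\le1+|y|$.
\item[(G3)] For $y\ge0$, $\Phi(-y)\le\frac12e^{-y^2/2}$ and $\log(1/\Phi(-y))=O(1+y^2)$.
\item[(G4)] For $y\ge0$, $\Pr[|G|>\sqrt d+y]\le e^{-y^2/2}$.
\end{enumerate}
We also use Hoeffding's lemma: if $Z$ takes values in an interval of length $w$, then $\E e^{Z}\le e^{\E Z+w^2/8}$.

\subsection{Gaussian Isoperimetry}
For a Borel set $S$ and $x\sim\gamma$, the isoperimetric inequality \cite{Bor,ST} states that
\begin{equation}\label{eq:iso}
\Pr[\mathrm{dist}(x,S)\le r]\ge\Phi\big(\Phi^{-1}(\gamma(S))+r\big),
\end{equation}
with equality for half-spaces. It is our benchmark, and the proofs do not assume it.

\section{Problem Formulation}

\subsection{Computational Concentration}
An algorithm receives a point $x$ drawn from a measure $\mu$, together with oracle access to a set $S$. It \emph{succeeds at radius $r$} if it returns a point $x'\in S$ within distance $r$ of $x$. Its failure probability $\delta$ is taken over $x$ and its own coins.

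\subsection{Why the Tail Matters}
Suppose $S$ is selected from $2^m$ candidates after $x$ has been seen. The failure probability may then grow to $2^m\delta$. An attack with running time $\poly(1/\delta)$ is therefore guaranteed to overcome only logarithmically many stored bits per point. At radius $\Theta(\sqrt d)$, inequality~\eqref{eq:iso} overcomes $\Theta(d)$ bits.

\paragraph{Core bottleneck.} Repeating an attack does not help, because $x$ stays the same. The natural attacks follow the conditional probability of $S$ and need it to small \emph{relative} error. On rare inputs this probability becomes too small to estimate. We need a rule that has multiplicative guarantees but uses only additive estimates.

\subsection{Standing Assumptions}
\begin{assumption}[Oracle access]
All sets and functions are measurable. A query to $f$, with values in $[0,1]$, returns an independent bit of mean $f(x)$. For $f=1_S$ this is a membership query.
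\end{assumption}
\begin{assumption}[Cost model]
A query, a real arithmetic operation, an evaluation of an elementary function or of $\Phi^{\pm1}$, and a sample from a one-dimensional Gaussian or from a factor of $\mu$ each cost one unit.
\end{assumption}

\section{Gradient-Aligned Steering}

\subsection{A Convex Link}
For $0<b<1$ and $0<\xi\le b/2$, define the softplus function
\[
g(s)=\xi\log\big(1+e^{(s-b)/\xi}\big),\qquad s\in\R .
\]

\begin{proposition}[Properties of the link]\label{prop:link}
The function $g$ is positive, increasing and convex. It satisfies
\[
s-b\le g(s)\le e^{(s-b)/\xi},\qquad g(1)\le1-b/2,\qquad |g^{(j)}|\le g/\xi^{j}\quad(j=1,2,3).
\]
In particular, $\log g$ is $(1/\xi)$-Lipschitz.
\end{proposition}
\begin{proof}
Put $w=e^{(s-b)/\xi}$ and $\sigma=w/(1+w)$. Then $g'=\sigma$, $g''=\sigma(1-\sigma)/\xi$ and $g'''=\sigma(1-\sigma)(1-2\sigma)/\xi^2$. Now use $\max(\sigma,\log w)\le\log(1+w)\le w$ and $g(1)\le1-b+\xi\log2$.
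\end{proof}

The link removes the bottleneck in three ways. Convexity turns a martingale into a submartingale, which favors the attacker. Additive errors in $s$ become relative errors in $g(s)$. Finally, $g(s)$ is already exponentially small at values of $s$ that are still easy to sample.

\subsection{The Steered Trajectory}\label{sec:alg}
Fix $r\ge0$ and $\eta\in(0,1)$. In the Gaussian analysis, ``polynomial'' means bounded by a universal polynomial in $d$, $r$ and $1/\eta$, independently of $S$. Set
\[
c=\eta/4,\qquad \varepsilon=c^2/8,\qquad \delta_0=\Phi\big(-r-\Phi^{-1}(1-c)\big).
\]
Use the link with $b=2c$. Choose $\xi\le c$ and $h\le1/2$ such that
\begin{equation}\label{eq:params}
e^{-c/\xi}\le\Phi\big(-r-\Phi^{-1}(e^{-\varepsilon})\big),\qquad
\Pr\big[\sqrt h\,|G|>c/2\big]\le\varepsilon\delta_0/3 .
\end{equation}
By (G3) and (G4), $\log(1/\delta_0)$ is polynomial, and $1/\xi$ and $1/h$ can be taken polynomial. On the convex domain $\mathcal D=[0,1-h]\times\R^d\times[0,r]$, define
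\[
M(t,z)=\Pr\big[z+\sqrt{1-t}\,G\in S\big],\qquad a=\Phi^{-1}\circ g,\qquad A=a\circ M,
\]
\[
\Psi(t,z,\rho)=\Phi\big(-A(t,z)-\rho\big).
\]
Here $\rho$ is the remaining budget and $\Psi$ is a potential for failure. The symbols $\nabla$ and $\Delta$ refer to the variable $z$.

\begin{proposition}[Polynomial smoothness]\label{prop:smooth}
There is a polynomial $K\ge\max(d,r)$ such that on $\mathcal D$,
\[
|\nabla A|\le K,\qquad \|D^j\Psi\|\le K\Psi\quad(j=1,2,3),
\]
where $D^j$ is the full derivative in $(t,z,\rho)$. At any point, $\nabla A$ can be estimated to accuracy $\kappa$ with probability $1-\delta'$ in time $\poly(K,1/\kappa,\log(1/\delta'))$.
\end{proposition}
\begin{proof}
On $[0,1]$ we have $e^{-b/\xi}\xi\log2\le g\le1-c$. Hence $|a|$ is polynomial by (G3), and $\varphi(a)\ge cg/2$ by (G1). It follows that $|g^{(j)}|/\varphi(a)\le2/(c\xi^j)$. Differentiating $\Phi(a)=g$ gives
\begin{equation}\label{eq:a}
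a'=\frac{g'}{\varphi(a)},\qquad a''=\frac{g''}{\varphi(a)}+a\,a'^2,\qquad
a'''=\frac{g'''+aa'g''}{\varphi(a)}+a'^3+2aa'a''.
\end{equation}
All three are therefore polynomially bounded.

Differentiating the Gaussian kernel bounds each spatial partial derivative of $M$ of order $j\le6$ by $O(h^{-j/2})$. Time derivatives reduce to these through $\partial_tM+\frac12\Delta M=0$. So $A+\rho$ and its derivatives up to order three are polynomially bounded. By (G2), the $j$th derivative of $y\mapsto\Phi(-y)$ is $O((1+|y|)^j\Phi(-y))$ for $j\le3$. The chain rule gives the bounds on $\Psi$.

Finally, $\nabla A=a'(M)\nabla M$, and
\[
\nabla M=(1-t)^{-1/2}\,\E\big[G\,1_S(z+\sqrt{1-t}\,G)\big].
\]
Thus $M$ and the coordinates of $\nabla M$ are means of sub-Gaussian variables with parameter $O(h^{-1/2})$. Sample averages and the bounds on $a'$ and $a''$ give the last claim, after enlarging $K$.
\end{proof}

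Let $C\ge1$ be the absolute constant of Proposition~\ref{prop:step} below. Put $\kappa=\varepsilon/(2CK^4)$, $T=\lceil\kappa^{-2}\rceil$, $\tau=(1-h)/T$ and $t_k=k\tau$. On input $x$, the algorithm returns $x$ if $r\le c$. Otherwise it proceeds as follows.
\begin{enumerate}
\item Sample a Brownian bridge $W$ from $W_0=0$ to $W_1=x$ at the times $t_k$. Set $z_0=0$ and $\rho_0=r-c$.
\item For $k=0,\dots,T-1$, use fresh samples to estimate $\nabla A(t_k,z_k)$ to accuracy $\kappa$, with error probability $\varepsilon\delta_0/(3T)$. Project the estimate onto the ball of radius $K$ to obtain $v_k$, and set
\begin{equation}\label{eq:update}
z_{k+1}=z_k+(W_{t_{k+1}}-W_{t_k})+\tau\rho_kv_k,\qquad
\rho_{k+1}=\rho_k\sqrt{1-\tau|v_k|^2}.
\end{equation}
\item Draw $\lceil(2/c)\log(3/(\varepsilon\delta_0))\rceil$ independent points $z_T+\sqrt h\,G$. Return one that lies in $S$ and within distance $r$ of $x$. If there is none, return $x$.
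\end{enumerate}

\begin{proposition}[Trajectory-wise budget]\label{prop:budget}
On every run, $|z_T-W_{1-h}|\le r-c$.
\end{proposition}
\begin{proof}
We have $\tau\rho_k^2|v_k|^2=\rho_k^2-\rho_{k+1}^2$ and $T\tau\le1$. By Cauchy--Schwarz,
\[
\Big|\sum_k\tau\rho_kv_k\Big|^2\le\sum_k\tau\rho_k^2|v_k|^2\le\rho_0^2. \qedhere
\]
\end{proof}

\section{Theoretical Guarantees}

We first show that the potential is nearly a supermartingale, which yields the Gaussian theorem. We then treat product spaces and derive the lower bounds.

\subsection{Stability: One Step of the Trajectory}

\begin{proposition}[One-step bound]\label{prop:step}
There is an absolute constant $C\ge1$ with the following property. Let $w=(t,z,\rho)\in\mathcal D$, $0<\tau\le K^{-8}$ and $t+\tau\le1-h$. Suppose $|v|\le K$ and $|v-\nabla A(t,z)|\le\kappa$. Then the step
\[
\zeta=\Big(\tau,\ \sqrt\tau\,G+\tau\rho v,\ \rho\big(\sqrt{1-\tau|v|^2}-1\big)\Big)
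\]
satisfies $\E\Psi(w+\zeta)\le\big(1+CK^3\tau(\kappa+\sqrt\tau)\big)\Psi(w)$.
\end{proposition}
\begin{proof}
\textbf{The ideal step.} The heat equation, \eqref{eq:a} and $g''\ge0$ give
\[
\partial_tA+\tfrac12\Delta A=\tfrac12a''(M)|\nabla M|^2\ge\tfrac12A|\nabla A|^2 .
\]
Put $Y=A+\rho$ and $u=(1,\ \rho\nabla A,\ -\frac12\rho|\nabla A|^2)$. The first two derivatives of $\Phi(-y)$ are $-\varphi(y)$ and $y\varphi(y)$. Hence
\begin{equation}\label{eq:gen}
D\Psi\cdot u+\tfrac12\Delta\Psi
=-\varphi(Y)\Big(\partial_tA+\tfrac12\Delta A+\tfrac12\rho|\nabla A|^2-\tfrac12Y|\nabla A|^2\Big)\le0 .
\end{equation}

\textbf{The error.} Let $\bar\zeta=\E\zeta$. Since $|\sqrt{1-s}-1+s/2|\le s^2$ and $1-\sqrt{1-s}\le s$ on $[0,1]$,
\[
|\bar\zeta-\tau u|\le2K^2\kappa\tau+K^5\tau^2,\qquad|\bar\zeta|\le3K^3\tau .
\]
The segment from $w$ to $w+\zeta$ lies in $\mathcal D$. On it, $\Psi\le e^{K|\zeta|}\Psi(w)$, because $|D\log\Psi|\le K$. Taylor's theorem gives
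\[
\E\Psi(w+\zeta)\le\Psi+D\Psi\cdot\bar\zeta+\tfrac\tau2\Delta\Psi+\tfrac12D^2\Psi(\bar\zeta,\bar\zeta)
+\tfrac K6\Psi\,\E\big[|\zeta|^3e^{K|\zeta|}\big],
\]
with $\Psi$ and its derivatives evaluated at $w$. We have $|\zeta|\le\sqrt\tau(|G|+3)$ and $K\sqrt\tau\le d^{-1/2}$. By (G4), the last expectation is $O((d\tau)^{3/2})$. Using~\eqref{eq:gen}, we obtain
\[
\E\Psi(w+\zeta)\le\Psi(w)\Big(1+O\big(K^3\kappa\tau+K^7\tau^2+K^{5/2}\tau^{3/2}\big)\Big).
\]
The claim follows because $K^7\tau^2\le K^3\tau^{3/2}$.
\end{proof}

\subsection{Sharpness: Algorithmic Gaussian Isoperimetry}

\begin{theorem}[Algorithmic isoperimetry]\label{thm:gauss}
The algorithm of Section~\ref{sec:alg} runs in time $\poly(d,r,1/\eta)$ on every input and returns a point $x'$ with $|x'-x|\le r$. For every Borel set $S$ with $\gamma(S)>\eta$, and for $x\sim\gamma$,
\[
\Pr[x'\in S]\ge\Phi\big(\Phi^{-1}(\gamma(S)-\eta)+r\big).
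\]
\end{theorem}
\begin{proof}
The time and distance bounds hold by construction. Put $p=\gamma(S)$, $\alpha=\Phi^{-1}(p-3c)$ and $\delta=\Phi(-\alpha-r)$. Since $c\le p-3c\le1-c$, we have $\alpha\ge\Phi^{-1}(c)$ and $\delta\ge\delta_0$. It suffices to bound the failure probability by $\delta$. If $r\le c$, then $\Phi^{-1}(p)\ge\alpha+r$ by (G1), so returning $x$ is enough. Assume $r>c$, and write $w_k=(t_k,z_k,\rho_k)$.

\textbf{Initial potential.} We have $M(0,0)=p$ and $g(p)\ge p-2c$. By (G1), $A(0,0)+\rho_0\ge\alpha+r+c$. By (G1) and (G2), $H\ge c/2$ on $[\alpha,\infty)$. Since $-H$ is the derivative of $\log\Phi(-y)$,
\[
\Psi(w_0)\le e^{-c^2/2}\delta=e^{-4\varepsilon}\delta .
\]

\textbf{Evolution.} Because $x\sim\gamma$, the process $W$ is a standard Brownian motion. The variables $w_k$ and $v_k$ depend only on $W$ up to time $t_k$ and on independent samples. The next increment of $W$ is therefore independent of them.

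Let $\mathcal E$ be the event that every $v_k$ is $\kappa$-accurate. Projection does not increase the error, so $\Pr[\mathcal E^c]\le\varepsilon\delta_0/3$. Apply Proposition~\ref{prop:step} at each step, on the event that the estimates so far are accurate. This gives
\[
\E\big[\Psi(w_T)1_{\mathcal E}\big]\le e^{CK^3(\kappa+\sqrt\tau)}\Psi(w_0)\le e^{-3\varepsilon}\delta .
\]

\textbf{Final state.} Suppose $M(t_T,z_T)\le c$. Then $g(M)\le e^{-c/\xi}$, and~\eqref{eq:params} gives $A+\rho_T\le-\Phi^{-1}(e^{-\varepsilon})$. Thus $\Psi(w_T)\ge e^{-\varepsilon}$. By Markov's inequality,
\[
\Pr\big[\mathcal E\text{ and }M(t_T,z_T)\le c\big]\le e^{-2\varepsilon}\delta .
\]

Suppose instead that $M(t_T,z_T)>c$. By~\eqref{eq:params}, each point drawn in step 3 lies in $S$ and within $c/2$ of $z_T$ with probability at least $c/2$. So some drawn point does, except with probability $\varepsilon\delta_0/3$. Also $|x-W_{1-h}|\le c/2$, except with probability $\varepsilon\delta_0/3$. When both hold, Proposition~\ref{prop:budget} places that point within distance $r$ of $x$.

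The total failure probability is at most $e^{-2\varepsilon}\delta+\varepsilon\delta_0\le\delta$.
\end{proof}

Half-spaces show that no algorithm can beat the bound with $\eta=0$. A polynomial dependence on $1/\eta$ is also necessary. Partition $\R^d$ into $k$ cells of equal measure, and let $S$ be a random cell. An algorithm with $q$ queries succeeds with probability at most $(q+1)/k$. For $\eta=1/(2k)$ and $r=-\Phi^{-1}(\eta)$, the theorem promises success probability $1/2$, which forces $q\ge1/(4\eta)-1$.

\subsection{Exponential Tails in Product Spaces}

\begin{theorem}[Algorithmic blow-up]\label{thm:product}
Let $\mu=\mu_1\times\dots\times\mu_d$. Let $\theta\ge0$, $\eta>0$ and $\delta\in(0,1)$, with $\theta+\eta\le1$. There is an algorithm running in time $\poly(d,1/\eta,\log(1/\delta))$ with the following property. If $f$ takes values in $[0,1]$ and $\E_\mu f\ge\theta+\eta$, then on input $x\sim\mu$ it returns, with probability at least $1-\delta$, a point $x'$ with
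\[
f(x')>\theta,\qquad \Ham(x,x')\le r:=\sqrt{d/2}\,\Big(\sqrt{\log(2/\eta)}+\sqrt{\log(3/\delta)}\Big).
\]
In particular, for $f=1_S$, $\theta=0$ and $\mu(S)\ge\eta$, it finds a point of $S$.
\end{theorem}
\begin{proof}
\textbf{Parameters.} Put $\ell=\log(2/\eta)$, $J=\log(3/\delta)$ and
\[
N=\sqrt{J/\ell},\qquad\lambda=\sqrt{8J/d},\qquad
\xi=\frac{\eta}{4(\ell+\sqrt{J\ell})},\qquad\kappa=\frac{\xi\log2}{3Nd}.
\]
Use the link with $b=\theta+\eta/2$, which is allowed because $\xi\le\eta/4$. Direct calculation gives
\begin{equation}\label{eq:ident}
\lambda r=\frac{N\eta}{2\xi}=2J+2\sqrt{J\ell},\qquad
\frac{d\lambda^2}{8}\Big(1+\frac1N\Big)+N\ell=\lambda r-J .
\end{equation}

\textbf{Algorithm.} Suppose $x'_1,\dots,x'_{k-1}$ have been chosen. Let $M_k(\omega)$ be the mean of $f(x'_1,\dots,x'_{k-1},\omega,\cdot)$ over the remaining coordinates. Draw $\lceil\kappa^{-1}\log(6d/\delta)\rceil$ candidates from $\mu_k$. Estimate $M_k$ at these candidates and at $x_k$, so that all estimates $\widehat M_k$ are $\kappa$-accurate with probability at least $1-\delta/(6d)$. Among these points, let $x'_k$ minimize the score
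\[
e^{\lambda1[\omega\ne x_k]}\,g\big(\widehat M_k(\omega)\big)^{-N}.
\]
The running time is as stated, by Hoeffding's inequality.

\textbf{One coordinate.} Put $m_0=\E_\mu f$ and $m_k=M_k(x'_k)$. Let $D_k$ count the changes among the first $k$ coordinates, and set $\Psi_k=e^{\lambda D_k}g(m_k)^{-N}$.

Condition on the first $k-1$ steps, so that $x_k\sim\mu_k$ and $\E M_k(x_k)=m_{k-1}$. Choose a quantile $q$ with $\mu_k(M_k>q)\le\kappa\le\mu_k(M_k\ge q)$. Call the step \emph{good} if all estimates are accurate and some candidate has $M_k\ge q$. This fails with probability at most $\delta/(3d)$.

Let $Z$ be $g(M_k(x_k))$ clipped to the interval $[e^{-\lambda/N}g(q),\,g(q)]$. Compare the chosen point with $x_k$ and with that candidate. Since $\log g$ is $(1/\xi)$-Lipschitz, a good step satisfies
\[
\Psi_k\le e^{\lambda D_{k-1}+2N\kappa/\xi}\min\big\{g(M_k(x_k))^{-N},\,e^\lambda g(q)^{-N}\big\}
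\le e^{\lambda D_{k-1}+2N\kappa/\xi}Z^{-N}.
\]
The variable $\log Z$ ranges over an interval of length $\lambda/N$. Hoeffding's lemma, applied to $-N\log Z$ and to $\log Z$, gives
\[
\E[Z^{-N}]\,(\E Z)^N\le e^{\lambda^2(1+1/N)/8}.
\]
Moreover $\E\min(M_k,q)\ge m_{k-1}-\kappa$. By Jensen's inequality,
\[
\E Z\ge\E g(\min(M_k,q))\ge g(m_{k-1}-\kappa)\ge e^{-\kappa/\xi}g(m_{k-1}).
\]
Hence $\E[\Psi_k1_{\rm good}]\le e^{3N\kappa/\xi+\lambda^2(1+1/N)/8}\,\Psi_{k-1}$.

\textbf{Conclusion.} Since $g(m_0)\ge\eta/2$, we have $\Psi_0\le e^{N\ell}$. Iterating and using~\eqref{eq:ident} gives
\[
\E[\Psi_d1_{\text{all steps good}}]\le2e^{\lambda r-J}.
\]
If $D_d>r$, then $\Psi_d\ge e^{\lambda r}$, because $g\le1$ on $[0,1]$. If $m_d=f(x')\le\theta$, then $\Psi_d\ge e^{N\eta/(2\xi)}=e^{\lambda r}$. By Markov's inequality, the failure probability is at most $2e^{-J}+\delta/3=\delta$.
\end{proof}

\subsection{The Price of Robustness against Efficient Adversaries}

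Draw $(j_i,x_i)$ independently for $i=1,\dots,n$, where $j_i\in\{1,\dots,L\}$ is a mixture component and $x_i\sim\mathcal N(m_{j_i},I_d)$. The labels $y_i\in\{\pm1\}$ are arbitrary. Let
\[
n_0=\min_{s\in\{\pm1\}^L}\#\{i:y_i\ne s_{j_i}\}
\]
be the training error of the best rule that looks only at the component.

The attack knows the means and can query a classifier $f:\R^d\to\{\pm1\}$. Given $(x,y)$, it runs Theorem~\ref{thm:gauss} once for each $j$, with the origin moved to $m_j$, radius $r$, $\eta=1/4$ and target $\{f\ne y\}$. This takes time $L\cdot\poly(d,r)$. Call $(x,y)$ \emph{broken} if, with probability at least $1/2$ over the coins, some run returns a point of the target. Repetition raises this probability exponentially close to one.

\begin{theorem}[Law of robustness for an efficient adversary]\label{thm:law}
Let $\mathcal F$ be a fixed class of at most $2^B$ classifiers, and let $r>1$. With probability at least $1-\beta$ over the sample, every $f\in\mathcal F$ has at least
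\[
n_0-\frac{2\big((B+n)\log2+\log(1/\beta)\big)}{(r-1)^2}
\]
broken training points.
\end{theorem}
\begin{proof}
For each $f$ and $j$, choose a label $s_j$ that $f$ takes with probability at least $1/2$ under $\mathcal N(m_j,I_d)$. Let $R_{f,j}$ be the set of inputs on which run $j$, with target $\{f=s_j\}$, fails with probability above $1/2$. Since $\Phi^{-1}(1/4)>-1$, Theorem~\ref{thm:gauss}, Markov's inequality and (G3) give
\[
\Pr[x_i\in R_{f,j_i}]\le2\Phi(1-r)\le e^{-(r-1)^2/2}.
\]
For fixed $f$ these events are independent. The probability that at least $k$ of them occur for some $f$ is therefore at most $2^{B+n}e^{-k(r-1)^2/2}$. This equals $\beta$ when $k$ is the fraction in the statement.

At least $n_0$ indices have $y_i\ne s_{j_i}$. For these, the target $\{f\ne y_i\}$ equals $\{f=s_{j_i}\}$. Each of them is broken unless $x_i\in R_{f,j_i}$.
\end{proof}

Suppose that, given the inputs and components, the labels are independent and each takes either value with probability at least $\nu$. A Chernoff bound gives $n_0\ge\nu n/2$, except with probability $2^Le^{-\nu n/8}$. A classifier with no broken training point then requires
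\[
B\ge\frac{\nu n(r-1)^2}{4\log2}-n-\log_2(1/\beta).
\]
Each component has scale $\sqrt d$. For fixed $\nu$ and $\beta$, and $r$ any fixed fraction of that scale, we obtain $B=\Omega(nd)$. This is the order of the cost of storing the rounded sample.

\subsection{Consequences for Hashing and Streaming}

A \emph{gap-Hamming hash} \cite{BLV} consists of a map $\mathsf h:\{0,1\}^d\to\{0,1\}^m$ and a rule that declares a pair near or far from its two hash values. Fix integers $0<r_1<r_2\le d/4$. A \emph{violation} is a pair at distance at most $r_1$ that is declared far, or a pair at distance at least $r_2$ that is declared near.

\begin{corollary}[Hashing]\label{cor:hash}
If $m\le r_1^2/(3r_2)-6$, then a $\poly(d)$-time adversary finds a violation with probability at least $1/2$. It needs only the verdicts on pairs of its choice.
\end{corollary}
\begin{proof}
Work in the subcube of the first $4r_2$ coordinates, and draw $x$ uniformly from it. For each hash value $v$, let $S_v$ be the set of points declared far from $v$. The verdicts provide a membership oracle for $S_{\mathsf h(x)}$. The adversary tests $x$ against eight uniform points. It also tests $x$ against the output of Theorem~\ref{thm:product} for this set, with $\theta=0$, $\eta=1/2$ and $\delta=2^{-m}/4$.

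Suppose $S_{\mathsf h(x)}$ has measure below $1/2$. The hypothesis forces $r_2\ge18$, so each uniform point gives a violation with probability at least $1/2-e^{-r_2/2}\ge1/4$.

For the other case, take a union bound over $v$. The probability that $S_{\mathsf h(x)}$ has measure at least $1/2$ and the algorithm fails is at most $2^m\delta=1/4$. A successful run gives a violation, because its squared radius is at most
\[
4r_2\log(48\cdot2^m)\le3r_2(m+6)\le r_1^2 .
\]
The total failure probability is at most $(3/4)^8+1/4<1/2$.
\end{proof}

The corollary holds for each fixed key, so no cryptographic assumption avoids it. For $r_2=2r_1$ it gives $m=\Omega(r_1)$. Syndromes of linear codes achieve $O(r_1\log(d/r_1))$ bits with no violations.

In the \emph{white-box} streaming model \cite{ABJ}, the adversary sees the algorithm's state and all randomness used so far.

\begin{corollary}[Streaming]\label{cor:stream}
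Let $d$ be large. Consider a randomized streaming algorithm with $m\le d/50$ bits of state that estimates the number of distinct elements from a universe of size $2d$. A white-box adversary, using $\poly(d)$ operations and simulations of the algorithm, produces $2d$ insertions on which the estimate is wrong by a factor above $1.1$ with probability at least $0.4$.
\end{corollary}
\begin{proof}
Condition on any public setup. The adversary draws $x\in\{0,1\}^d$ uniformly, inserts the items $(i,x_i)$, and reads the state $v$. Inserting the items $(i,x'_i)$ next gives $d+\Ham(x,x')$ distinct elements. Let $f_v(x')$ be the probability that the output then exceeds $1.25d$. Simulation provides an oracle for $f_v$. The adversary estimates $\E f_v$ to within $0.01$, with error probability $0.01$.

If the estimate is below $1/2$, it plays a uniform $x'$. When the estimate is accurate, the output is at most $1.25d$ with probability at least $0.49$. The true count is at least $1.4d$, except with probability $e^{-d/50}$.

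Otherwise it plays the output of Theorem~\ref{thm:product} for $f_v$, with $\theta=0.48$, $\eta=0.01$ and $\delta=2^{-m}/100$. For large $d$ the radius is at most $d/10$. By a union bound over the states, the probability that $\E f_v\ge0.49$ and the run fails is at most $0.01$. After a successful run, the true count is at most $1.1d$, while the output exceeds $1.25d$ with probability above $0.48$.

The algorithm therefore errs with probability at least $0.48-0.02-e^{-d/50}\ge0.4$.
\end{proof}

\section{Discussion and Scope}

\textbf{Trajectory-based defenses.} Theorem~\ref{thm:law} does not conflict with the class expansion in \cite{MY}, which concerns one ascent procedure. It shows that, for noisy Gaussian mixtures, protection against all efficient procedures costs order $nd$ bits under any training method.

\textbf{Distributions and parameters.} Our law covers Gaussian mixtures with known means and counts bits. The law in \cite{BS} covers general isoperimetric mixtures and Lipschitz real parametrizations. We do not prove an algorithmic version in that generality.

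\textbf{Running time.} The polynomial in Theorem~\ref{thm:gauss} has high degree, and we have not optimized it. The result rules out superpolynomial security. It is not a practical attack.

\section{Related Work}

\textbf{Computational concentration.} The closest results are those of Etesami, Mahloujifar and Mahmoody \cite{EMM} and of Beigi, Etesami, Mahmoody and Najafi \cite{BEMN}. For a set of product measure $p$, the former reach Hamming radius $O(\sqrt{d\log(1/(p\delta))})$ in time $\poly(d/(p\delta))$. Our coordinate rule adapts their use of multiplicative influences. For Gaussian measure, the latter reach expected squared distance $O(\log(1/p))$ in expected time $\poly(d/p)$. Neither guarantee gives exponentially small failure probability in polynomial time.

\textbf{Sources of the technique.} The process $\Phi^{-1}(M)$ and related potentials appear in semigroup and martingale proofs of isoperimetry \cite{BL,BM,Eld}. Bounding a displacement by the energy of a drift is standard in work on the F\"ollmer process \cite{Leh}. The moment estimate in Theorem~\ref{thm:product} follows Talagrand's induction \cite{Tal}, and the radius has the form of Marton's bound \cite{Mar}. The union bound over models follows \cite{BS}. Our contribution is to combine the convex link with the budget rule~\eqref{eq:update} and with Talagrand's induction, so that the full tail survives sampling error.

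\textbf{Robust sketches.} Hardt and Woodruff \cite{HW} gave efficient adaptive attacks on \emph{linear} sketches. Robust property-preserving hashing was introduced in \cite{BLV}, and nearly optimal lengths for exact Hamming thresholds appear in \cite{HLTW}. Corollary~\ref{cor:hash} allows both a gap and an arbitrary nonlinear hash. The linear lower bounds for frequency moments in \cite{ABJ} use computationally unbounded adversaries. Corollary~\ref{cor:stream} removes that requirement for distinct elements.

\section{Conclusion}

Gaussian isoperimetry and concentration in product spaces can be realized in polynomial time, including their exponentially small tails. The Gaussian attack needs one ascent direction per step and a budget charged along its own trajectory. For noisy Gaussian interpolation, gap-Hamming hashing and white-box counting of distinct elements, linear size lower bounds therefore persist when the adversary is limited to polynomial time.

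\end{document}
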